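# The Nash Welfare Price of Anarchy of List-Based Drafts and Probabilistic Serial with Subadditive Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the efficiency lost when $n$ strategic agents with multi-unit demand divide $m$ items without money. Jiang, Ndiaye, Vetta and Wu bounded this loss for Probabilistic Serial and Cardinal Probabilistic Serial under additive, unit-sum valuations. They asked what happens for non-additive valuations. We give a guarantee for all subadditive valuations that needs no normalization. It covers both of these mechanisms, with items rounded independently and ties broken by a rule fixed in advance. It also covers Repeated Random Priority and the *draft*, in which agents submit lists and then take turns in a random order.

In every coarse correlated equilibrium, the Nash welfare of the expected payoffs is within a factor $O(\log m)$ of that of any lottery over allocations. For the draft, the bound extends to the allocation of $m$ courses of equal capacity to any number of students. For XOS valuations the factor is at most $\ln m+2$. This is optimal up to an additive constant: with single-copy items and $n\ge \ln^2 m$, no ordinal rule guarantees a factor below $\ln m-\frac32$, even when given the true rankings of additive agents.

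Commitment to lists is essential. If a round-robin draft is played live by additive agents and $m\ge 2n^2+n$, then the worst-case loss over subgame perfect equilibria is exactly $n$.

## 1 Introduction

Courses, shifts and athletes are often allocated by letting the participants choose in turn. The Probabilistic Serial mechanism is the continuous form of the same idea. These procedures are simple and treat the agents symmetrically, but they can be manipulated: it pays to ask early for items that others want and to postpone favorites that are safe. When everyone reasons in this way, the reports may bear little relation to the true preferences. Moreover, an agent who regards some items as substitutes has no truthful ranking to report. We ask how inefficient the resulting equilibria can be, and whether any other mechanism based on rankings could do better.

### 1.1 Background

Probabilistic Serial (PS) is due to Bogomolnaia and Moulin [BM01]. For one-sided matching with unit-sum valuations, Christodoulou et al. [CFF15] showed that its price of anarchy for social welfare is $\Theta(\sqrt n)$. Our starting point is the work of Jiang, Ndiaye, Vetta and Wu [JNVW23], who considered $m$ items and additive unit-sum valuations. They introduced Cardinal Probabilistic Serial (CPS) and proved an upper bound of $O(\sqrt n\log m)$ for PS and CPS. They also showed that the number of items matters, through a lower bound of $\Omega(\min\{n,\log m\})$ that applies to Repeated Random Priority as well. They conjectured that $\min\{n,\sqrt n\log m\}$ is the true order and left non-additive valuations open.

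The factor $\sqrt n$ in these results is unavoidable for every mechanism that is fair in their sense [JNVW23]. It reflects the way unit-sum welfare compares different agents. Measures that do not depend on the scale of the valuations are more discriminating. Immorlica et al. [ILWM17] asked by what factor *all* agents could be made better off, and gave a logarithmic lower bound for PS. Garg, Tao and Végh [GTV25] proved that PS approximates the Nash welfare of a matching market within $\ln n+1$ when the agents are truthful. For strategic agents, the Trading Post mechanism approximates Nash welfare within a factor of two [BGM17], but it uses numerical bids on divisible goods. The cost of seeing only rankings has been studied for allocation by Halpern and Shah [HS21] and for voting by Ebadian et al. [EKPS22].

Drafts have a literature of their own. Brams and Straffin [BS79] found that strategic play in a live sports draft can hurt every team. Budish and Cantillon [BC12] studied the list-based course draft of Harvard Business School. In their data, manipulation reduced welfare, yet the draft still outperformed the strategy-proof Random Priority mechanism. Later work treats the existence, complexity and fairness of draft equilibria [AGW17, AAB26, GHT26]. We know of no earlier worst-case Nash welfare guarantee for equilibria of the draft or of PS.

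### 1.2 Overview and Results

Our main result is that equilibria of PS, CPS and the list-based draft are approximately supported by prices. The price of an item is the expected reciprocal of the time at which it runs out. A subadditive agent obtains, up to a constant factor, the value of any bundle divided by one plus its price. The prices sum to $O(n\log m)$, and this gives an $O(\log m)$ bound on the loss in Nash welfare.

For XOS valuations the constant factor is one and the loss is at most $\ln m+2$. When $n\ge\ln^2m$, this is within an additive constant of what the best ordinal rule achieves with truthful additive agents. In the worst case, then, strategic behavior adds almost nothing to the cost of using rankings. By contrast, Random Priority, where each agent takes her whole share at once, can lose a factor of $n$. The instance in [JNVW23, Section 6.3] shows this for Nash welfare too.

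All of our guarantees concern expected payoffs. In the draft, the order is drawn after the lists are submitted. In PS and CPS, the items are rounded independently. In CPS, the behavior of an agent with no reported value for the remaining items is fixed in advance.

Sections 2 and 3 give the model and state the main theorems. Section 4 analyzes what an agent can secure by submitting a list. Section 5 proves the upper and lower bounds. It also shows that a live draft can lose a factor of $n$ on instances where the list-based draft loses $O(\log n)$. Section 6 treats unit-sum welfare, Repeated Random Priority and incomplete information. For unit-sum subadditive valuations we obtain $O(\sqrt{n\log m})$, which is smaller than the order conjectured in [JNVW23].

We use three ideas from earlier work. The $r$th item cannot run out before time $r/n$ [CFF15, JNVW23], and [GTV25] sums the reciprocals of these times in the truthful setting. A subadditive agent can bid against a fresh sample of her opponents' behavior, as Feldman et al. [FFGL13] did in auctions. Finally, a random half of a bundle retains half of its subadditive value in expectation [Fei09]. The difficulty here is that a deviation displaces other agents, who then arrive early at the items the deviator wants. Most of our work goes into controlling this effect.

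## 2 The One-Sided Allocation Problem

There are $n\ge2$ agents and a set $J=[m]$ of $m\ge3$ items. Agent $i$ has a monotone valuation $v_i:2^J\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$ and $v_i(J)>0$. It is *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$. It is *XOS* if for each $S$ there is a non-negative additive function $w$ with $w(S)=v_i(S)$ and $w(T)\le v_i(T)$ for all $T\subseteq S$. Additive and submodular valuations are XOS, and XOS valuations are subadditive.

An *allocation* $(O_1,\dots,O_n)$ consists of disjoint bundles. For the draft we also consider *course allocation*. Here item $j$ has $b_j$ copies, so it may belong to $b_j$ bundles, and each bundle is a set of at most $k$ items. Unless course allocation is mentioned, $b_j=1$ and $k=m$.

A *coarse correlated equilibrium* is a distribution over report profiles under which no agent can raise her expected value by always making some fixed report. Pure and mixed Nash equilibria are special cases. We write $u_i$ for the expected value, or *payoff*, of agent $i$ in the equilibrium. Its *Nash welfare* is $(\prod_i u_i)^{1/n}$. The *price of anarchy* is the worst-case ratio of the maximum Nash welfare of a lottery over allocations to the Nash welfare of an equilibrium.

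We will bound a stronger measure, used for voting in [EKPS22]. Call the payoffs *$\alpha$-proportionally fair* if
$$\frac1n\sum_{i=1}^n\frac{v_i(O_i)}{u_i}\le\alpha\qquad\text{for every allocation }O.$$
By linearity, the same inequality then holds for lotteries. By the AM–GM inequality, no lottery has more than $\alpha$ times the Nash welfare. Also, no lottery multiplies the payoff of each of $g$ agents by more than $\alpha n/g$. The case $g=n$ is approximate Pareto efficiency [ILWM17].

We write $H_m=\sum_{r=1}^m1/r\le 1+\ln m$ and $x^+=\max\{x,0\}$.

## 3 The Mechanisms

### 3.1 Consumption Mechanisms

Each item is a unit of divisible good, and each agent consumes at total rate one. When $R$ is the set of remaining items, agent $a$ consumes $j\in R$ at rate $c_a(j\mid R)$. At the end, each item goes to each agent with probability equal to the amount she consumed, independently across items.

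In PS an agent reports a *list*, that is, an ordering of $J$. She always consumes the first remaining item on it. In CPS she reports non-negative weights and divides her rate among the remaining items in proportion to them. As in [JNVW23], lists are also admitted in CPS, as limits of weight vectors.

The rates in CPS are undefined when all remaining items have weight zero, and [JNVW23] leaves them to an adversary. We require this choice to be made in advance: the agent then follows a fixed list or a fixed vector of positive weights.

With this convention, every report satisfies Luce's choice axiom [Luc59]:
$$c_a(j\mid R)=c_a(A\mid R)\cdot c_a(j\mid A)\qquad\text{for } j\in A\subseteq R, \tag{1}$$
where $c_a(A\mid R)=\sum_{j'\in A}c_a(j'\mid R)$. Indeed, if the agent consumes from $A$ when $R$ remains, then she does so in the same proportions as when only $A$ remains. Otherwise both sides vanish. In particular, the rate on a remaining item can only increase when other items disappear.

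### 3.2 Drafts

In the *draft*, every agent submits a list. A uniformly random order of the agents is then drawn, and there are $k$ rounds with one turn per agent in each. According to a fixed schedule, each later round repeats the first order, reverses it, or uses a fresh random order. At her turn, an agent receives the first item on her list that has a copy left and that she does not already hold, if there is one. This includes round-robin and the snake draft of [BC12].

In the *live draft* there are no lists. A random order is announced and repeated in every round. At her turn, an agent sees all earlier picks and must choose one remaining item. Here the solution concept is subgame perfect equilibrium.

### 3.3 Examples

**Example 1.** In PS, suppose that every agent but one reports the list $1,2,\dots,m$. The last agent values only the block $\{a+1,\dots,2a\}$. The others consume from $[2a]$ at total rate $n-1$ until it is gone, so she obtains at most a $2/n$ fraction of her block. There are about $\log_2m$ disjoint blocks of this form, and one common list obstructs all of them. This is the source of the logarithm.

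**Example 2.** Suppose that every agent has value one for bundles containing both items 1 and 2, and value zero otherwise. In the draft it is an equilibrium for everyone to list these two items first. All payoffs are then zero, although a lottery can give everyone $1/n$. So no guarantee is possible for general valuations with complements.

### 3.4 The Welfare of Equilibria

Throughout, let $\gamma=1$ if all valuations are XOS and $\gamma=64$ if they are subadditive. Our main result is the following.

**Theorem 3.1.** *In PS, CPS and the draft, with subadditive valuations, every coarse correlated equilibrium is $\gamma\cdot\min\{n,1+H_m\}$-proportionally fair. For the draft this also holds in course allocation with equal numbers of copies. For unequal numbers of copies it holds with $H_m$ replaced by $1+\ln(\sum_jb_j/\min_jb_j)$.*

An *ordinal rule* is any map from profiles of lists to lotteries over allocations. Let
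$$\beta(n,m)=n\,(1-m^{-1/n})\,e^{-1/\ln m}.$$

**Theorem 3.2.** *For every ordinal rule there are additive valuations, and lists consistent with them, on which the rule loses a factor of at least $\beta(n,m)$ in Nash welfare. In PS, CPS and the draft, these lists form a pure Nash equilibrium.*

The inequalities $1-e^{-x}\ge x-x^2/2$ and $e^{-x}\ge1-x$ give $\beta(n,m)\ge\ln m-1-\frac{\ln^2m}{2n}$. We also have $\beta(n,m)=\Omega(\min\{n,\log m\})$. The two theorems therefore determine the price of anarchy.

**Corollary 3.3.** *The price of anarchy of PS, CPS and the draft is $\Theta(\min\{n,\log m\})$ for subadditive valuations. For additive or XOS valuations and $n\ge\ln^2m$, it lies between $\ln m-\frac32$ and $\ln m+2$.*

The guarantee fails when agents can react to one another's picks.

**Theorem 3.4.** *For additive valuations and $m\ge2n^2+n$, the price of anarchy of the live draft over subgame perfect equilibria is exactly $n$. On some instance there is an equilibrium giving every agent $1/n$ and an allocation giving every agent $1$.*

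## 4 Sequential Bidding

Fix an agent $i$. We compare the *real run* of the mechanism with a *reference run* in which she is absent and the others make the same reports. A *scenario* consists of the reports of the other agents and, in the draft, their relative order in each round. It determines the reference run.

Let $T_j$ and $t_j$ be the times at which item $j$ is exhausted in the real run and the reference run, respectively. In the draft, time is measured in rounds. Thus $T_j=r/n$ if the last copy of $j$ goes at the $r$th turn of the real run, and $t_j=r/(n-1)$ if it goes at the $r$th turn of the reference run. To define these times we continue both drafts beyond round $k$, although only the first $k$ rounds count toward payoffs. An item that is never exhausted has time $\infty$.

The next lemma contains everything we need to know about the mechanisms. Probabilities and expectations in it are conditional on the scenario.

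**Lemma 4.1.** *Let $v_i$ be subadditive. In PS, CPS and the draft, each scenario determines a monotone set function $\lambda\ge0$, called the load, with the following properties.*

*(a) For every $S\subseteq J$ and $\tau\ge0$, at most $\tau\lambda(S)$ items $j\in S$ have $t_j\le\tau$.*

*(b) Suppose that the list of agent $i$ begins with the items of $S$, where $|S|\le k$, and let $y=|S|/(1+\lambda(S))$. Then she wins at least $y$ items of $S$ in expectation. She wins at least one with probability at least $\frac12\min\{1,y\}$.*

*(c) Suppose that her list begins with $j_1,\dots,j_s$, where $s\le k$, and let $G\subseteq\{j_\ell: t_{j_\ell}\ge4\ell\}$. Then her payoff is at least $v_i(G)/2$.*

*(d) We have $\lambda(S)\le\min\{n-1,\sum_{j\in S}1/t_j\}$. Moreover, $\mathbb E[T_j]\le t_j$ whatever agent $i$ reports.*

Property (b) says how many items she can win, which suffices for XOS valuations. Property (c) says which items she can win, and is needed for subadditive valuations. We prove the lemma separately for the two types of mechanism.

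### 4.1 Sequential Bidding in Consumption Mechanisms

Let $q_j(\tau)$ be the quantity of item $j$ left at time $\tau$ in the reference run, and let $R(\tau)=\{j:q_j(\tau)>0\}$. Define $q'_j(\tau)$ and $R'(\tau)$ in the same way for the real run.

**Lemma 4.2.** *Whatever agent $i$ reports, $q'_j(\tau)\le q_j(\tau)$ for all $j$ and $\tau$, and $\sum_j\big(q_j(\tau)-q'_j(\tau)\big)\le\tau$.*

*Proof.* Suppose that $q'\le q$ up to time $\tau$. Then $R'(\tau)\subseteq R(\tau)$, and both sets stay unchanged for a short time afterwards. During that time, by (1), each item of $R'(\tau)$ is consumed at least as fast in the real run. Every other item has $q'_j=0$. So the inequality persists beyond $\tau$, and by continuity it holds at all times.

For the second claim, the sum is zero once the reference run has ended. Before then, the reference run has consumed $(n-1)\tau$ units and the real run at most $n\tau$. ∎

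*Proof of Lemma 4.1 for PS and CPS.* Let the load be the largest average rate at which the reference run consumes $S$:
$$\lambda(S)=\sup_{\tau>0}\ \frac1\tau\sum_{j\in S}\big(1-q_j(\tau)\big).$$
It is monotone, it satisfies (a), and it is at most $n-1$.

For (d), the rate at which $j$ is consumed does not decrease before time $t_j$. Hence $1-q_j(\tau)\le\tau/t_j$ and $\lambda(S)\le\sum_{j\in S}1/t_j$. Lemma 4.2 gives $T_j\le t_j$.

For (b), let $\sigma$ be the time at which the last item of $S$ is exhausted in the real run. Agent $i$ consumes exactly $\sigma$ units of $S$. By Lemma 4.2,
$$0=\sum_{j\in S}q'_j(\sigma)\ \ge\ \sum_{j\in S}q_j(\sigma)-\sigma\ \ge\ |S|-\sigma\lambda(S)-\sigma .$$
So $\sigma\ge y$. The items are rounded independently, so she wins at least one with probability at least $1-e^{-y}\ge\frac12\min\{1,y\}$.

For (c), let $j=j_\ell\in G$. Agent $i$ spends at most one unit of time on each item, so $T_j\le\ell$. We claim that before time $T_j$ the others consume $j$ at total rate at most $1/(2\ell)$.

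Fix $\tau<T_j$ and put $A=R'(\tau)$. By Lemma 4.2, at time $\tau$ of the reference run at most $\tau\le\ell$ units remain outside $A$. The interval $[\tau,t_j)$ has length at least $3\ell$. So during this interval of the reference run, every agent $a\ne i$ consumes at least $2\ell$ units from $A$. At each time $\tau'$ in the interval we have $j\in A\cap R(\tau')$, and (1) gives
$$c_a(j\mid R(\tau'))\ \ge\ c_a\big(A\cap R(\tau')\mid R(\tau')\big)\cdot c_a(j\mid A).$$
Integrating, agent $a$ consumes at least $2\ell\,c_a(j\mid A)$ units of $j$ in the reference run. There is only one unit of $j$, so $\sum_{a\ne i}c_a(j\mid A)\le1/(2\ell)$. This sum is the rate of the others at time $\tau$ of the real run, and the claim follows.

Consequently agent $i$ consumes at least half of each item of $G$. By independence and monotonicity, her payoff is at least $\mathbb E[v_i(G')]$, where $G'$ is a uniformly random subset of $G$. The sets $G'$ and $G\setminus G'$ have the same distribution, so subadditivity gives $\mathbb E[v_i(G')]\ge v_i(G)/2$. ∎

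### 4.2 Sequential Bidding in Drafts

Run the two drafts side by side, with the reference run pausing at the turns of agent $i$. At any moment, call an item *disturbed* if it has a copy left in the reference run but, in the real run, it is exhausted or held by $i$.

**Lemma 4.3.** *For any sequence of turns and at every moment, each item exhausted in the reference run is exhausted in the real run. The number of disturbed items is at most the number of turns agent $i$ has had.*

*Proof.* Give each agent a pointer that starts above her list. At her turn it moves down to the next item with a copy left, and she takes a copy. If there is no such item, it moves to the end. Say that she has *reached* the items at or above her pointer. Everyone who reaches $j$ takes a copy if one is left. So if $N_j$ agents have reached $j$, then $(b_j-N_j)^+$ copies remain. Denote this number by $q_j$ in the reference run and by $q'_j$ in the real run.

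We show by induction that the pointer of each $a\ne i$ is at least as far down in the real run as in the reference run. This implies $q'\le q$. Consider a turn of $a$. If she takes nothing in the real run, then her real pointer is at the end and the claim persists. If she takes $j$, then just before the turn $q_j\ge q'_j>0$ and $j$ is below her reference pointer. So she also takes an item in the reference run, and that pointer stops at or above $j$.

The same argument shows that the others take at least as many copies in the reference run as in the real run. Thus $\sum_j(q_j-q'_j)$ is at most the number of turns of $i$. Finally, each disturbed item has $q'_j\le q_j-1$. This is clear if it is exhausted in the real run. If it is held by $i$, then strictly more agents have reached it in the real run. ∎

*Proof of Lemma 4.1 for the draft.* Let
$$\lambda(S)=\sup_{\tau>0}\ \frac{|\{j\in S:t_j\le\tau\}|}{\tau}. \tag{2}$$
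This is monotone and satisfies (a). It is at most $\sum_{j\in S}1/t_j$. It is at most $n-1$ because each turn exhausts at most one item.

Let $h_\ell$ be the number of agents ahead of $i$ in round $\ell$. Given the scenario, $h_\ell$ is uniform on $\{0,\dots,n-1\}$. Her $\ell$th turn comes after $(\ell-1)(n-1)+h_\ell$ turns of the others.

To finish (d), suppose that $t_j$ is finite and let $r=(n-1)t_j$. Her $\ell$th turn precedes the $r$th turn of the others with probability at most $\min\{1,(t_j-\ell+1)^+\}$. These bounds sum to $t_j$. By Lemma 4.3, item $j$ is exhausted in the real run after the $r$th turn of the others. Hence $\mathbb E[T_j]\le(r+t_j)/n=t_j$.

For (b), put $z=1+\lambda(S)$. Since $\lambda(S)\le n-1$, we have $\lambda(S)/(n-1)\le z/n$. An item that is unavailable to $i$ at her $\ell$th turn is either exhausted in the reference run or disturbed. So the number of such items in $S$ is at most
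$$\lambda(S)\Big(\ell-1+\frac{h_\ell}{n-1}\Big)+(\ell-1)\ \le\ z\Big(\ell-1+\frac{h_\ell}{n}\Big).$$
She therefore picks from $S$ whenever $\ell-1+h_\ell/n<y$. This has probability at least $\min\{1,(y-\ell+1)^+\}$. As $y\le k$, these bounds sum to $y$ over the $k$ rounds. The case $\ell=1$ gives the second statement of (b).

For (c), we show that she wins every $j=j_\ell\in G$. Her pointer reaches $j$ within $\ell$ turns. So if she does not win $j$, then just before her $\ell$th turn its $b_j$ copies are held by other agents. Let $a$ be one of them.

At that moment, consider the items above $j$ on the list of $a$ that have a copy left in the reference run. Agent $a$ has reached all of them in the real run, so each is either exhausted there or held by $a$. At most $\ell-1$ are of the first kind, by Lemma 4.3. At most $\ell-1$ are of the second kind, since $a$ also holds $j$. So $a$ reaches $j$ in the reference run within $2\ell-1$ further turns, and thus by round $3\ell-1$. This is true of all $b_j$ agents. Hence $t_j<4\ell$, a contradiction. ∎

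### 4.3 Payoffs at Equilibrium

In an equilibrium the scenario is random, and a deviating agent must choose her list without seeing it. The next lemma shows that only the expected load matters. Its proof uses properties (a)–(c) alone, and for XOS valuations it uses only (b).

**Lemma 4.4.** *In every coarse correlated equilibrium, for every agent $i$ and every set $S$ with $|S|\le k$,*
$$u_i\ \ge\ \frac{v_i(S)}{\gamma\,\big(1+\mathbb E[\lambda(S)]\big)}.$$

*Proof.* The payoff $u_i$ is at least the payoff of any fixed list. It is therefore at least the payoff of any random list drawn independently of the scenario.

**Case I: $v_i$ is XOS.** Let $w$ be the additive function associated with $S$. The agent lists $S$ first, in decreasing order of $w$. Each set $S_\theta=\{j\in S:w(j)>\theta\}$ is a prefix of the list. By (b) and the monotonicity of the load, her payoff in any scenario is at least
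$$\int_0^\infty\frac{|S_\theta|}{1+\lambda(S)}\,d\theta=\frac{v_i(S)}{1+\lambda(S)}.$$
Jensen's inequality completes this case.

**Case II: $v_i$ is subadditive.** The agent samples an independent copy of the scenario, with times $\tilde t_j$ and load $\tilde\lambda$. Define
$$G=\{j\in S:t_j\ge\tilde t_j\},\qquad \tilde G=\{j\in S:\tilde t_j\ge t_j\},\qquad Z=1+4\max\{\lambda(S),\tilde\lambda(S)\}.$$
She sorts $S$ as $x_1,x_2,\dots$ in non-decreasing order of $\tilde t$ and sets $K=\lfloor4\tilde\lambda(S)\rfloor+1\le Z$. She splits $S$ into a head $F=\{x_r:r<K\}$ and $K$ sequences
$$B_d=(x_{K+d},\,x_{2K+d},\,x_{3K+d},\dots),\qquad d=0,\dots,K-1 .$$
We analyze two deviations, conditional on both scenarios.

In the first deviation she lists a uniformly random sequence $B_d$ first. The $\ell$th item of $B_d$ has position at least $\ell K$ in the sorted order. By (a), its sampled time is at least $4\ell$. If it belongs to $G$, then so is its true time. By (c) and subadditivity, her payoff is at least
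$$\frac1K\sum_{d}\frac{v_i(G\cap B_d)}2\ \ge\ \frac{v_i(G\setminus F)}{2Z}.$$

In the second deviation she lists $S$ first, in decreasing order of the singleton values $v_i(\{j\})$. Let $S_\theta=\{j\in S:v_i(\{j\})>\theta\}$. Both $|F|$ and $1+\lambda(S_\theta)$ are at most $Z$. So by (b) she wins an item of $S_\theta$ with probability at least $|F\cap S_\theta|/(2Z)$. Her bundle is worth at least its best item, so her payoff is at least
$$\int_0^\infty\frac{|F\cap S_\theta|}{2Z}\,d\theta=\frac1{2Z}\sum_{j\in F}v_i(\{j\})\ \ge\ \frac{v_i(F)}{2Z}.$$

Adding the two bounds and taking expectations gives $2u_i\ge\mathbb E[v_i(G)/(2Z)]$. Exchanging the two scenarios preserves their joint distribution, fixes $Z$, and swaps $G$ with $\tilde G$. Since $G\cup\tilde G=S$,
$$u_i\ \ge\ \frac18\,\mathbb E\left[\frac{v_i(G)+v_i(\tilde G)}{Z}\right]\ \ge\ \frac{v_i(S)}{8\,\mathbb E[Z]}\ \ge\ \frac{v_i(S)}{8\,\big(1+8\,\mathbb E[\lambda(S)]\big)}.$$
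This proves the lemma with $\gamma=64$. ∎

## 5 The Price of Anarchy

### 5.1 An Upper Bound on the Price of Anarchy

Each agent has her own reference run and her own load. We now dominate all of the loads by a single price vector.

*Proof of Theorem 3.1.* Let $p_j=\mathbb E[1/T_j]$, where the expectation is over the equilibrium, and write $p(S)=\sum_{j\in S}p_j$. For any agent, property (d) and Jensen's inequality give $\mathbb E[1/t_j]\le p_j$. Hence $\mathbb E[\lambda(S)]\le\min\{n-1,p(S)\}$. By Lemma 4.4,
$$v_i(S)\ \le\ \gamma\,u_i\cdot\min\{n,\ 1+p(S)\}\qquad\text{for all } i \text{ and all } |S|\le k. \tag{3}$$
In particular $u_i>0$, because some single item has positive value.

In any real run, label the items in the order they are exhausted. At most $n\tau$ units have been taken by time $\tau$, so $T_r\ge(b_1+\dots+b_r)/n$. Thus
$$\sum_r\frac{b_r}{T_r}\ \le\ n\sum_r\frac{b_r}{b_1+\dots+b_r}\ \le\ nH .$$
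Here $H=H_m$ if the $b_j$ are equal. In general, comparison with $\int dx/x$ allows $H=1+\ln(\sum_jb_j/\min_jb_j)$.

Taking expectations, every allocation satisfies $\sum_ip(O_i)\le\sum_jb_jp_j\le nH$. Now apply (3) to $S=O_i$, divide by $u_i$, and average over the agents. ∎

### 5.2 A Lower Bound on the Price of Anarchy

The following observation supplies pure equilibria.

**Lemma 5.1.** *In PS, CPS or the draft, suppose that the lists of $N$ agents all begin with the items of a set $P$, and that no other agent receives any part of $P$. Then each of the $N$ agents wins $|P|/N$ items of $P$ in expectation, and no deviation gives her more.*

*Proof.* The first claim holds by symmetry. In a consumption mechanism, suppose that a deviator consumes $X$ units of $P$ and that $P$ is exhausted at time $\sigma$. Then $X\le\sigma$ and $(N-1)\sigma+X\le|P|$, so $X\le|P|/N$.

In the draft, fix the sequence of turns. Let $Y_\ell$ be the number of turns of the other $N-1$ agents before her $\ell$th turn. She can win $\ell$ items of $P$ only if $Y_\ell+\ell\le|P|$. With her original list she does win $\ell$ items whenever this holds. ∎

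As in [HS21, JNVW23], the hard instance hides demands of many different sizes behind a common order.

*Proof of Theorem 3.2.* Let $y_\ell=m^{\ell/n}$ and $s_\ell=\lceil y_\ell\rceil$. There is one agent of each type $\ell=1,\dots,n$. Type $\ell$ has value $1/s_\ell$ for each of the first $s_\ell$ items and zero for the rest. The list $1,2,\dots,m$ is consistent with every type. By Lemma 5.1, it is a Nash equilibrium of each of the three mechanisms for everyone to report it.

On this profile, the output of an ordinal rule does not depend on which agent has which type. If the types are assigned uniformly at random, each type has expected payoff at most $1/n$. So for some assignment the payoffs sum to at most one, and the Nash welfare is at most $1/n$.

Now identify item $j$ with the interval $(j-1,j]$. Give it to type $\ell$ with probability equal to the length of its intersection with $(y_{\ell-1},y_\ell]$. Type $\ell$ then has payoff
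$$\frac{y_\ell-y_{\ell-1}}{s_\ell}\ \ge\ (1-m^{-1/n})\,\frac{y_\ell}{y_\ell+1}\ \ge\ (1-m^{-1/n})\,e^{-1/y_\ell}.$$
Since $\sum_{\ell=1}^n1/y_\ell\le\int_0^\infty m^{-x/n}\,dx=n/\ln m$, this lottery has Nash welfare at least $\beta(n,m)/n$. ∎

### 5.3 The Price of Anarchy of the Live Draft

With lists, one pick disturbs at most one item. In a live draft, one pick can redirect all the other agents. This can sustain a very poor outcome even when no two agents want the same item.

*Proof of Theorem 3.4.* For the upper bound, suppose that agent $i$ always picks her best remaining item. For every $s\le m$, each of her turns among the first $s$ turns gives her one of her $s$ favorite items. She has $s/n$ such turns in expectation. So her equilibrium payoff is at least $v_i(J)/n$, and no lottery gives her more than $v_i(J)$.

For the lower bound, take disjoint blocks $B_1,\dots,B_n$ of $n$ items each. Agent $i$ has value $1/n$ for each item of $B_i$ and zero for everything else. Call the items outside the blocks *spare*; there are at least $n^2+n$ of them. Giving each agent her own block yields payoff one for everyone.

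Fix any order of the agents. The *main path* of play is as follows. In each of the first $n-1$ rounds, agent $i$ takes an item of $B_{i+1}$, with indices modulo $n$. In round $n$ she takes the last item of $B_i$. Only spare items then remain, and every agent has payoff $1/n$.

Suppose that agent $i$ is the first to leave the main path during these $n$ rounds. Play switches to a *punishment path*:

1. In the next $n-1$ turns, each other agent takes an item of $B_i$ if one remains, and a spare item otherwise.
2. After that, until all blocks are empty, each agent takes an item of her own block if one remains, and a spare item otherwise.

The second phase lasts at most $n^2$ turns. Including the deviation itself, at most $1+(n-1)+n^2$ spare items are used, so the path is feasible. After a deviation from a punishment path, or once the blocks are empty, the agents play an arbitrary subgame perfect equilibrium of the remaining game. One exists by backward induction.

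It remains to check one-step deviations on the two kinds of path. On a punishment path, the agent who is about to move will receive every remaining item of her own block. No deviation can improve on that.

On the main path, a deviating agent $i$ does not yet hold any item of $B_i$. If her deviation takes one, then at most $n-1$ remain, and all are removed before her next turn. If it does not, then at most one is left at her next turn. Either way her payoff is at most $1/n$. So the strategies form a subgame perfect equilibrium. ∎

For $m=2n^2+n$, the list-based draft has price of anarchy at most $2\ln n+O(1)$ with additive valuations. The gap between the two formats is therefore exponential. Note that the construction uses the indifference of an agent among items she does not value, and that it concerns the worst equilibrium.

## 6 Related Problems

### 6.1 Unit-Sum Valuations

We now return to the objective of [JNVW23]. Assume that $v_i(J)=1$ for all $i$, and let $OPT=\max_O\sum_iv_i(O_i)$.

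**Theorem 6.1.** *In PS, CPS and the draft, with unit-sum subadditive valuations, every coarse correlated equilibrium satisfies*
$$\frac{OPT}{\sum_iu_i}\ \le\ \gamma\cdot\min\Big\{n,\sqrt{n(1+H_m)}\Big\}.$$
*For $n\ge4$ and $m\ge4n$, there are additive valuations and a pure Nash equilibrium for which the ratio is $\Omega(\min\{n,\sqrt{n\log m}\})$. The same lower bound holds for every ordinal rule that is given the true rankings.*

*Proof.* Let $W=\sum_iu_i$. Inequality (3) with $S=J$ gives $W\ge1/\gamma$, and $OPT\le n$. Let $O$ be an optimal allocation. Since $v_i(O_i)\le1$, the Cauchy–Schwarz inequality and Theorem 3.1 give
$$OPT\ \le\ \sum_i\sqrt{v_i(O_i)}\ \le\ \sqrt{W\cdot\sum_i\frac{v_i(O_i)}{u_i}}\ \le\ \sqrt{W\gamma\, n(1+H_m)}.$$
Dividing by $W\ge1/\gamma$ proves the upper bound.

For the lower bound, let $L=\min\{n,\lfloor\log_2(m/(4\sqrt n))\rfloor\}$. Then $L\ge1$ and $L=\Omega(\min\{n,\log m\})$. Form $g=\lfloor\sqrt{n/L}\rfloor$ groups of $N=\lfloor n/g\rfloor$ agents, and note that $N\ge\max\{L,n/(2g)\}$. Give each group its own sequence of $2^L$ items. This uses at most $m/4$ items; call the rest spare. The members of a group list their sequence first and the spare items next. Agents in no group list the spare items first.

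In each group, assign the types $1,\dots,L$ to distinct random members. Type $\ell$ values the first $2^\ell$ items of her sequence equally and values nothing else. Every other agent values all $m$ items equally. Giving type $\ell$ the second half of her items shows that $OPT\ge gL/2$. Under any ordinal rule, the expected welfare is at most $1+gL/N\le3$. So for some assignment of types the ratio is at least $gL/6\ge\sqrt{nL}/12$.

In the three mechanisms, every sequence is exhausted by time $\lceil2^L/N\rceil$. At most $2g2^L+n\le3m/4$ units have been taken by then, so nobody gets past the spare items to the sequence of another group. By Lemma 5.1, the agents with a type are playing best responses. The other agents receive $m/n$ items in expectation whatever they report. ∎

### 6.2 The Repeated Random Priority Mechanism

In Repeated Random Priority the agents submit lists. Each turn goes to an independent, uniformly random agent, who receives the first remaining item on her list. Only a lower bound for this mechanism is given in [JNVW23].

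**Theorem 6.2.** *In Repeated Random Priority, every coarse correlated equilibrium is $\gamma'\min\{n,1+H_m\}$-proportionally fair, where $\gamma'=1$ for XOS valuations and $\gamma'=256$ for subadditive valuations. Corollary 3.3 holds for this mechanism, and so does the upper bound of Theorem 6.1 with $\gamma'$ in place of $\gamma$.*

*Proof.* A scenario now consists of the lists of the others and the infinite sequence of their turns. Let $Y_\ell$ be the number of their turns before the $\ell$th turn of agent $i$. The increments of $Y_\ell$ are independent geometric variables with mean $n-1$, and they are independent of the scenario. Define $t_j$, $T_j$ and $\lambda$ as for the draft. Lemma 4.3 still applies.

Property (a) and the first part of (d) hold as before. Agent $i$ has $r/(n-1)$ turns in expectation before the $r$th turn of the others, which gives the rest of (d).

For (b), let $X$ and $Y$ count her turns and the turns of the others until $S$ is exhausted. She wins $X$ items of $S$, and Lemma 4.3 gives $|S|\le X+\lambda(S)Y/(n-1)$. By Wald's identity, $\mathbb E[Y]=(n-1)\mathbb E[X]$. Hence $\mathbb E[X]\ge y$. As in the draft, her first pick is in $S$ whenever $Y_1<ny$. This has probability at least $1-e^{-y}$. The proof of Theorem 3.1 now applies to XOS valuations.

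To obtain (c) we modify the times. Call $j$ *$\ell$-exposed* if, at time $2\ell$ of the reference run, it is exhausted or is among the first $\ell$ remaining items on the list of some agent $a\neq i$. An $\ell$-exposed item is $(\ell+1)$-exposed, and at most $3\ell(n-1)$ items are $\ell$-exposed. Let $e_j$ be the least $\ell\ge1$ for which $j$ is $\ell$-exposed.

Put $t^*_j=\min\{t_j,3e_j\}$, and define $\lambda^*$ from these times by (2). Then $\lambda\le\lambda^*\le2(n-1)$, so (a) and (b) hold for $t^*$ and $\lambda^*$.

By the maximal inequality for the backward martingale $Y_\ell/\ell$, with probability at least $\frac12$ we have $Y_\ell\le2\ell(n-1)$ for all $\ell$. On this event, suppose that another agent takes the $\ell$th item $j$ on the list of $i$. This happens before the $\ell$th turn of $i$. By Lemma 4.3, at most $\ell-1$ items above $j$ on that agent's list then remain in the reference run. So $j$ is $\ell$-exposed and $t^*_j<4\ell$. This proves (c) for $t^*$.

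It remains to bound the expected load. Suppose that $j$ is $\ell$-exposed through the list of agent $a$. By Markov's inequality, with probability at least $\frac12$ agent $a$ has $\ell$ more turns by time $4\ell$, and then $j$ is exhausted. Therefore $\Pr[e_j\le x]\le2\Pr[t_j\le4x]$ for all $x>0$. Integrating against $dx/x^2$ gives $\mathbb E[1/e_j]\le8\,\mathbb E[1/t_j]$, and so $\mathbb E[1/t^*_j]\le4p_j$.

Hence $\mathbb E[\lambda^*(S)]\le4\min\{n-1,p(S)\}$. Lemma 4.4 now yields (3) with the constant $256$, and both upper bounds follow as before. The proof of Lemma 5.1 applies unchanged, so the lower bound of Theorem 3.2 holds as well. ∎

### 6.3 Incomplete Information

**Theorem 6.3.** *In PS, CPS or the draft, suppose that the agents have independently drawn subadditive valuations and play a Bayes–Nash equilibrium. Let $u_i(v_i)$ be the expected payoff of agent $i$ given her valuation. Then, for every allocation $O$, which may depend on all the valuations,*
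$$\mathbb E\left[\frac1n\sum_i\frac{v_i(O_i)}{u_i(v_i)}\right]\le\gamma\cdot\min\{n,1+H_m\}.$$

*Proof.* Let $p_j=\mathbb E[1/T_j]$, where the expectation now includes the valuations. By independence, the distribution of the scenario of agent $i$ does not depend on $v_i$. So (3) holds with these prices and with $u_i(v_i)$ in place of $u_i$, for all sets $S$ at once. Apply it to $S=O_i$ and use $\sum_jp_j\le nH_m$. ∎

## 7 Conclusion

For subadditive agents, every coarse correlated equilibrium of PS, CPS, Repeated Random Priority and the list-based draft is within a factor $O(\log m)$ of the best lottery in Nash welfare. Up to a constant factor, no ordinal rule has a better worst-case guarantee even when the agents are truthful. Playing the draft live can destroy the guarantee.

Two questions remain. First, our constants for subadditive valuations are not optimized, and we do not know whether the leading term is $\ln m$, as it is for XOS valuations. Second, the bad equilibrium of the live draft relies on ties. It would be interesting to know whether a loss polynomial in $n$ is possible with polynomially many items when all bundles have distinct values.

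## References

[AAB26] G. Amanatidis, H. Aziz, G. Birmpas, F. Fusco, S. Leonardi and R. Reiffenhäuser. Revisiting the fairness of pure Nash equilibria of round-robin. arXiv:2610.23686, 2026.

[AGW17] H. Aziz, P. Goldberg and T. Walsh. Equilibria in sequential allocation. arXiv:1705.09444, 2017.

[BC12] E. Budish and E. Cantillon. The multi-unit assignment problem: theory and evidence from course allocation at Harvard. *American Economic Review* 102(5), 2012.

[BGM17] S. Brânzei, V. Gkatzelis and R. Mehta. Nash social welfare approximation for strategic agents. *EC*, 2017.

[BM01] A. Bogomolnaia and H. Moulin. A new solution to the random assignment problem. *Journal of Economic Theory* 100(2), 2001.

[BS79] S. Brams and P. Straffin. Prisoners' dilemma and professional sports drafts. *American Mathematical Monthly* 86(2), 1979.

[CFF15] G. Christodoulou, A. Filos-Ratsikas, S. Frederiksen, P. Goldberg, J. Zhang and J. Zhang. Social welfare in one-sided matching mechanisms. arXiv:1502.03849, 2015.

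[EKPS22] S. Ebadian, A. Kahng, D. Peters and N. Shah. Optimized distortion and proportional fairness in voting. *EC*, 2022.

[Fei09] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39(1), 2009.

[FFGL13] M. Feldman, H. Fu, N. Gravin and B. Lucier. Simultaneous auctions are (almost) efficient. *STOC*, 2013.

[GHT26] P. Goldberg, A. Hollender and G. Tyrovolas. Equilibria of round-robin: computational hardness and fairness for few subadditive agents. arXiv:2609.18309, 2026.

[GTV25] J. Garg, Y. Tao and L. Végh. Tight efficiency bounds for the probabilistic serial and related mechanisms. arXiv:2507.03359, 2025.

[HS21] D. Halpern and N. Shah. Fair and efficient resource allocation with partial information. arXiv:2105.10064, 2021.

[ILWM17] N. Immorlica, B. Lucier, G. Weyl and J. Mollner. Approximate efficiency in matching markets. *WINE*, 2017.

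[JNVW23] S. Jiang, N. Ndiaye, A. Vetta and E. Wu. The price of anarchy of the asymmetric one-sided allocation problem. arXiv:2301.01367, 2023.

[Luc59] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.
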